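\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}

\title{Lacunary Uniformity Testing for Rounded Benford Data:\\
A Sharp Precision Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ferrari's lacunary harmonic test examines the first $m$ digits of one number,
and has been applied to logarithms of recorded amounts. An integer of size $N$
supplies only about $\log N$ random digits, although its logarithm has
infinitely many. This paper determines how many of them can be used. For a
Benford variable rounded to an integer, the chi-square calibration holds
uniformly in the base of the logarithm and the unit of measurement if and only
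if $m=N^{o(1)}$. Sufficiency uses the recently proved zero-free half-plane for
the Riemann zeta function. The obstruction comes from integers without large
prime factors. On suitable logarithmic scales, an amount is rejected once $m$
slightly exceeds the product of its two largest prime factors, and the
worst-case size tends to one when $m\ge N^{1-o(1)}$. Below the threshold, and
for $m\ge(\log N)^4$, the number of amounts that can be pooled is
$u^{\Theta(u)}$, where $u=\log N/\log m$.
\end{abstract}

\noindent\textbf{Keywords:} Uniformity testing; Benford's law; lacunary series;
smooth numbers; resonance method; quasi-Riemann hypothesis.

\section{Introduction}

A positive random variable obeys Benford's law when its logarithm is uniform
modulo one, so any test of uniformity is also a test of that law.
\citet{ferrari} proposed a test that needs only one observation, and applied it
to ten digits of the log mantissas of individual accounting entries. Some of
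the entries flagged, such as $5{,}569$, have only four significant digits.
The last six digits tested are then essentially functions of the first four,
and the hypothesis of independent uniform digits is false even for honest data.
How many digits of the logarithm of a rounded amount can be tested before the
calibration breaks down?

Fix an integer $b\ge2$, and write $e(x)=e^{2\pi ix}$ and
$[x]_m=b^{-m}\lfloor b^mx\rfloor$. The lacunary statistic at precision $m$ is
\[
T=2|W|^2,\qquad W=m^{-1/2}(S_1,\dots,S_{b-1}),\qquad
S_j(x)=\sum_{t=0}^{m-1}e\big(jb^t[x]_m\big).
\]
For uniform $x$, the vector $W$ converges in law to the standard complex normal
distribution $\mathcal{CN}_{b-1}(0,I_{b-1})$, and $T$ converges to
$\chi^2_{2(b-1)}$ \citep[Theorem~1]{ferrari}; see also \citet{kac}.

To model rounding, fix a compact interval $\mathcal I\subset(0,\infty)$ of
positive length. A \emph{scale} is a pair
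$(\tau,\gamma)\in\mathcal I\times[0,1]$. It assigns to an integer $n\ge1$ the
mantissa
\[
U(n)=\{\tau\log n+\gamma\}.
\]
Here $e^{1/\tau}$ is the base of the logarithm, and $\gamma$ accounts for the
unit of measurement. Let $X$ have density $\tau/x$ on $[Ne^{-1/\tau},N]$, so
that $\{\tau\log X+\gamma\}$ is exactly uniform. The recorded amount is
$A=\lfloor X\rfloor$, and the test is applied to $U=U(A)$. The first $m$ digits
of $U$ take at most $N$ of the $b^m$ possible values. Their total variation
distance from uniform digits therefore tends to one as soon as
$b^m/N\to\infty$.

The main finding is that the calibration survives far beyond this point. It
holds uniformly over scales exactly when
\[
u:=\frac{\log N}{\log m}\longrightarrow\infty .
\]
At higher precision, false rejections can be forced according to the
factorization of the amount. This gives a lower bound for the worst-case size
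in terms of the Poisson--Dirichlet distribution. The same mechanism limits the
pooling of several observations, an extension suggested by \citet{ferrari}.

Benford's law and its invariance under changes of base and unit are treated by
\citet{berger}. The fine structure of logarithms of integers modulo one has
been studied at resolution $1/N$ by \citet{marklof}, which corresponds to
$m\approx\log_bN$. For an individual number such as $\log_{10}2$, not even the
digit frequencies are known. No earlier limit theorem for the digits of $U$ in
the present range appears to be available.

The closest work is in analytic number theory, since the Fourier coefficients
of $U$ are averages of $n^{i\xi}$. Under the generalized Riemann hypothesis,
\citet{gs} showed that character sums of length $x$ and modulus $q$ cancel when
$\log x/\log\log q\to\infty$. They also identified smooth numbers as the
obstruction to a wider range. For analogues concerning $\sum n^{i\xi}$, see
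\citet{yang} and \citet{dong,dong2}. The upper bounds below follow that
approach. The Vinogradov--Korobov estimates would reach only about
$m=(\log N)^{3/2}$. The full range uses the theorem of the preprint
\citet{openai} that
\begin{equation}\label{eq:qrh}
\zeta(s)\ne0\qquad\text{for }\Re s>7/8 .
\end{equation}
The passage from small Fourier coefficients to moments is familiar from
small-bias sample spaces \citep{naor}. The lower bounds use Dirichlet's
approximation theorem and the resonance method \citep{sound,bs}.

Those results on large sums concern one frequency at a time, and a single large
Fourier coefficient need not disturb the limit law of $T$. The construction
given here produces resonance at many terms of one geometric progression, with
aligned phases, for every admissible integer and at all large precisions. None
of the lower bounds depends on \eqref{eq:qrh}. Without \eqref{eq:qrh}, the
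calibration for $m=N^{o(1)}$ is still proved for all $\tau$ outside a set of
Hausdorff dimension zero.

\section{Lacunary Test for Rounded Amounts}

Limits are taken along sequences with $m,N\to\infty$. Implied constants may
depend on $b$, $\mathcal I$ and parameters declared fixed, but not on the
scale. Let $P_1(n)\ge P_2(n)$ be the two largest prime factors of $n$, counted
with multiplicity and set equal to $1$ when absent. Let $\Omega(n)$ be the
number of prime factors, also with multiplicity. An integer is $y$-smooth if
$P_1(n)\le y$. The upper $\alpha$-quantile of $\chi^2_{2(b-1)}$ is denoted by
$q_\alpha$, for fixed $0<\alpha<1$.

\subsection{Harmonic Moments of a Rounded Mantissa}

The sequence $\PP(A=n)$ is unimodal and $O(1/N)$. Partial summation therefore
gives, for any function $f$,
\begin{equation}\label{eq:abel}
|\E f(A)|\ll\frac1N\max_{x\le N}\Big|\sum_{n\le x}f(n)\Big|.
\end{equation}
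Two known facts about factorization will be used. Let $V_1\ge V_2$ be the
largest parts of a Poisson--Dirichlet partition with parameter one, and put
$F(v)=\PP(V_1+V_2\le v)$. Let $\rho$ be Dickman's function, so that
$\PP(V_1\le v)=\rho(1/v)$. Then $F$ is continuous, $F(v)\ge\rho(2/v)>0$ for
$v>0$, and $F(v)=1$ for $v\ge1$. By \citet{billingsley} and \eqref{eq:abel},
for fixed $v>0$,
\begin{equation}\label{eq:pd}
\PP\{P_1(A)\le N^v\}\to\rho(1/v),\qquad
\PP\{P_1(A)P_2(A)\le N^v\}\to F(v).
\end{equation}
Moreover, if $y\ge(\log N)^2$ and $w=\log N/\log y\to\infty$, then
\begin{equation}\label{eq:smooth}
\PP\{P_1(A)\le y\}=w^{-(1+o(1))w}.
\end{equation}
For the uniform law on $[1,N]$ this is due to \citet{cep}. It transfers to $A$
because, in this range and for fixed $c>1$, a proportion bounded away from zero
of the $y$-smooth integers up to $N$ exceed $N/c$
\citep[Theorems~2 and~3]{ht}. Both statements are uniform in $\tau$.

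Let $\mathcal K_r$ be the set of nonzero integers
$h_1b^{t_1}+\dots+h_rb^{t_r}$ with integers $|h_\nu|<b$ and
$m^{1/5}\le t_\nu<m$. Its elements satisfy $b^{m^{1/5}}\le|k|\le rb^m$.

\begin{lemma}[Moments from Fourier coefficients]\label{lem:moments}
Fix an even $r\ge2$. For an arbitrary sequence of laws of $U$, put
$\epsilon_r=\max_{k\in\mathcal K_r}|\E e(kU)|$. If $m^{r/2}\epsilon_r\to0$, then
all mixed moments of $W(U)$ of order at most $r$ converge to those of
$\mathcal{CN}_{b-1}(0,I_{b-1})$, and $|\E W(U)|\ll m^{-3/10}$.
\end{lemma}

\begin{lemma}[Fourier coefficients under rounding]\label{lem:fourier}
Let $U=U(A)$, let $k\ne0$ be an integer, and put $\xi=2\pi\tau k$.
\begin{enumerate}
\item[(a)] $|\E e(kU)|\ll|k|/N$.
\item[(b)] Fix $0<\delta<\delta'<1/2$ and $0<\eta\le1/2$. Suppose that $|k|$ is
large and
\begin{equation}\label{eq:Z}
\zeta(s)\ne0\qquad\text{for }\Re s>1-\delta',\quad|\Im s+\xi|\le|\xi|^\eta+1.
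\end{equation}
Then, for $2\le y\le N$,
\[
\big|\E\big[e(kU)\mathbf 1\{P_1(A)>y\}\big]\big|
\ll\big(y^{-\delta}+|k|^{-\eta}\log^2N\big)\log|k|.
\]
\item[(c)] If $m\ge\log N$, $u$ is large and $|k|\le b^{2m}$, then
$|\E e(kU)|\ll m^2u^{-u/21}$.
\end{enumerate}
\end{lemma}

By \eqref{eq:qrh}, part (b) applies with $\eta=1/2$ and any $\delta<1/8$. Part
(c) also uses \eqref{eq:qrh}. When $u$ grows slowly, the bound in (c) is too
weak for Lemma~\ref{lem:moments}, and the smooth amounts must first be
discarded as in (b).

\subsection{The Precision Threshold}

\begin{theorem}[Range of the chi-square calibration]\label{thm:threshold}
For $U=U(A)$,
\[
\sup_{(\tau,\gamma)}\ \sup_{x}
\big|\PP(T\le x)-\PP(\chi^2_{2(b-1)}\le x)\big|\longrightarrow0
\]
if and only if $u\to\infty$, that is, $m=N^{o(1)}$. The same equivalence holds
when the supremum is restricted to $\gamma=0$.
\end{theorem}

In particular, the calibration is asymptotically valid for common logarithms of
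amounts with $d$ significant digits whenever $m=10^{o(d)}$. Read as a statement
about power, the theorem says that the test cannot detect rounding in this
range: rounded amounts are rejected at the nominal rate.

\subsection{Behavior beyond the Threshold}

The next result shows that one fixed scale can cause rejections at every large
precision, and it specifies amounts that are rejected.

\begin{theorem}[Resonant scales]\label{thm:resonant}
There is a set $\mathcal R$ of scales, of Hausdorff dimension two in every
nondegenerate rectangle of $\mathcal I\times[0,1]$, with the following
property. For each scale in $\mathcal R$ and all sufficiently large $m$,
\[
T(U(n))\ge\frac{m}{P_1(n)P_2(n)(\log m)^{19}}
\]
for every $n\le\exp\{(\log m)^3\}$ such that
$P_1(n)P_2(n)\le m/(\log m)^{23}$.
\end{theorem}

The product $P_1P_2$ arises as follows, ignoring logarithmic factors. A block
of $y$ digits of $\tau$ can align the phases of all primes up to $y$ at one
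digit position. The same block can give each prime up to $z$ a bias
$\sqrt{y/z}$. With $y=P_2$ and $z=P_1$, the $m/y$ available blocks produce a
drift $m/\sqrt{P_1P_2}$, to be compared with fluctuations of order $\sqrt m$.

\begin{theorem}[Size at polynomial precision]\label{thm:size}
Suppose that $\log m/\log N\to\vartheta\in(0,\infty]$, and let
$\alpha^*=\sup_{(\tau,\gamma)}\PP(T>q_\alpha)$. Then
\[
\alpha+(1-\alpha)F(\vartheta)\le\liminf\alpha^*\le\limsup\alpha^*
\le\frac{2(b-1)}{q_\alpha}+\rho\Big(\frac1{16\vartheta}\Big).
\]
In particular, $\alpha^*\to1$ if $\vartheta\ge1$.
\end{theorem}

Thus no fixed critical value brings the worst-case size below $F(\vartheta)$,
whereas large critical values bring it down to about $\rho(1/(16\vartheta))$ or
less. As $\vartheta\to0$, both quantities have the form
$\exp\{-\Theta(\vartheta^{-1}\log\vartheta^{-1})\}$.

\subsection{Pooling Several Amounts}

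For independent copies $A_1,\dots,A_K$ of $A$, define
\[
T^{(K)}=\frac2K\Big|\sum_{\nu=1}^KW(U(A_\nu))\Big|^2 .
\]

\begin{theorem}[Admissible sample size]\label{thm:pool}
Suppose that $u\to\infty$ and $m\ge(\log N)^4$.
\begin{enumerate}
\item[(a)] If $K\le u^{u/200}$, then $T^{(K)}$ converges in law to
$\chi^2_{2(b-1)}$, uniformly over scales.
\item[(b)] If $K\ge u^{100u}$, then
$\sup_{(\tau,\gamma)}\PP(T^{(K)}>q_\alpha)\to1$.
\end{enumerate}
\end{theorem}

For rounded data, precision and sample size therefore compete. Up to a power,
the admissible sample size is the waiting time for an $m$-smooth amount, and
this decreases as more digits are read.

\subsection{Comparison with Digit Frequencies}

The calibration extends to the marginal digit test.

\begin{proposition}[Digit counts]\label{prop:pearson}
If $u\to\infty$, then, uniformly over scales, the standardized counts of
$0,\dots,b-1$ among the first $m$ digits of $U(A)$ have the same Gaussian limit
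as for independent uniform digits. Hence Pearson's statistic converges to
$\chi^2_{b-1}$.
\end{proposition}

\section{Examples}

Take $N=10^d$, and let $\mathcal I$ be any small interval around $1/\log10$. At
$\tau=1/\log10$, the amount $A$ consists of the first $d$ significant digits of
a Benford variable.

If $m\sim10^{\sqrt d}$, then $u\sim\sqrt d$ and the single-observation test is
calibrated. The pooled test loses its uniform calibration when $\log K$ reaches
the order $\sqrt d\log d$.

If $m\sim N^{2/3}$, then $F(2/3)\ge\rho(3)>0.048$. A nominal $5\%$ test has
limiting worst-case size above $9.5\%$. If $m\sim N/d^{100}$, the worst-case
size tends to one at every nominal level.

\section{Conclusion}

The logarithm of a rounded Benford amount behaves, for the lacunary test, like
a uniform variable for $N^{o(1)}$ digits, and this range cannot be enlarged
uniformly over any interval of bases. The results are asymptotic and do not
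certify a particular case such as $d=4$, $m=10$.

Some questions remain open. The lower bounds apply to scales arbitrarily close
to the common logarithm, but not to that scale itself, where the calibration may
well persist at polynomial precision. The constants in Theorem~\ref{thm:pool}
have not been optimized. It would also be of interest to decide whether the
lower bound in Theorem~\ref{thm:size} is the exact limit.

\section*{Proofs}

Write $\tilde S_j(x)=\sum_{t<m}e(jb^tx)$ for the sum without truncation. Then
\begin{equation}\label{eq:trunc}
|S_j-\tilde S_j|\le2\pi j\sum_{t<m}b^{t-m}\le2\pi .
\end{equation}
Uniform convergence is proved by taking an arbitrary sequence of scales. Cases
are separated by passing to subsequences.

\subsection*{Proof of Lemma \ref{lem:moments}}

Let $W'_j(x)=m^{-1/2}\sum_{m^{1/5}\le t<m}e(jb^tx)$. By \eqref{eq:trunc},
$|W-W'|\ll m^{-3/10}$ everywhere. A monomial of degree at most $r$ in the
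coordinates of $W'$ and their conjugates is a trigonometric polynomial with
frequencies in $\mathcal K_r\cup\{0\}$. Its coefficients have absolute sum at
most $m^{r/2}$. Its expectation is therefore within $m^{r/2}\epsilon_r$ of its
Lebesgue integral.

Under Lebesgue measure, $W'$ has the stated normal limit and is bounded in
every $L^p$, $p<\infty$, by the moment inequality for lacunary series
\citep[Chapter~V, \S8]{zygmund}. So its moments converge. Since $r$ is even,
the conclusion passes from $W'$ to $W$. Finally,
$|\E W'|\ll m^{1/2}\epsilon_r=o(m^{-1/2})$. \qed

\subsection*{Proof of Lemma \ref{lem:fourier}}

(a) Use $|\log A-\log X|\ll1/N$ and $\E e(k\tau\log X)=0$.

(b) Let $x\ge2$ and $H=\min(x,|\xi|^\eta)$. For $\Re s\ge1-\delta$ and
$|\Im s|\le H$, one has $(\zeta'/\zeta)(s-i\xi)\ll\log|\xi|$. Indeed, the local
partial fraction expansion \citep[Lemma~12.1]{mv} involves $O(\log|\xi|)$
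zeros, each at distance at least $\delta'-\delta$ by \eqref{eq:Z}. Perron's
formula on $\Re s=1+1/\log x$, truncated at height $H$, has error
$O(xH^{-1}\log^2x)$. Moving the line to $\Re s=1-\delta$ crosses no pole, and
gives
\[
\sum_{n\le x}\Lambda(n)n^{i\xi}
\ll\big(x^{1-\delta}\log x+x|\xi|^{-\eta}\log^2x\big)\log|\xi| .
\]
Higher prime powers contribute $O(\sqrt x)$. By partial summation,
\begin{equation}\label{eq:primes}
\sum_{p\le x}p^{i\xi}\ll\big(x^{1-\delta}+x|\xi|^{-\eta}\log x\big)\log|\xi| .
\end{equation}
Splitting off the largest prime factor gives, for $x\le N$,
\[
\sum_{\substack{n\le x\\P_1(n)>y}}n^{i\xi}
=\sum_{a\le x/y}a^{i\xi}\sum_{\substack{P_1(a)\le p\le x/a\\p>y}}p^{i\xi}
\ll\log|\xi|\sum_{a\le N/y}
\Big\{\Big(\frac Na\Big)^{1-\delta}+\frac{N\log N}{a|\xi|^\eta}\Big\}.
\]
The last sum is $O(Ny^{-\delta}+N|\xi|^{-\eta}\log^2N)$. Now apply
\eqref{eq:abel}.

(c) Note that $u\le m$, so $u^u\le m^u=N$. By (a), we may assume
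$|k|>N^{1/2}$. Put
\[
D(s)=\prod_{p\le N}(1-p^{i\xi-s})^{-1},\qquad y=m^{20},\qquad
\sigma=1-\frac{\log u}{20\log m}\ge\frac{19}{20}.
\]
Let $\sigma\le\Re s\le2$ and $|\Im s|\le N^{1/3}$. By \eqref{eq:qrh}, the bound
\eqref{eq:primes} holds at $\xi-\Im s$ with $\delta=1/10$ and $\eta=1/2$. Its
right side is then $O(mx^{9/10})$ for $x\le N$. Partial summation yields
$\sum_{y<p\le N}p^{i\xi-s}\ll my^{-1/20}=1$.

For $p\le y$, convexity gives
$p^{1-\sigma}=u^{\log p/\log y}\le1+u\log p/\log y$. Hence
$\sum_{p\le y}p^{-\sigma}\le\log\log y+O(u)$, and $D(s)\ll e^{O(u)}\log N$.
Apply Perron's formula to $D$ on $\Re s=1+1/\log N$ with height $N^{1/3}$, and
move the line to $\Re s=\sigma$. For $x\le N$ and large $u$,
\[
\sum_{n\le x}n^{i\xi}\ll e^{O(u)}(N^\sigma+N^{2/3})\log^2N\ll Nm^2u^{-u/21},
\]
because $N^\sigma=Nu^{-u/20}$. Again \eqref{eq:abel} finishes the proof. \qed

\subsection*{Proof of Theorem \ref{thm:threshold}}

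\emph{Sufficiency.} Let $u\to\infty$. If $m\le(\log N)^{1/2}$, then
Lemma~\ref{lem:fourier}(a) shows that
\begin{equation}\label{eq:bias}
\max_{b^{m^{1/5}}\le|k|\le b^{2m}}|\E e(kU)|=O(m^{-C})
\qquad\text{for every fixed }C .
\end{equation}
Lemma~\ref{lem:moments} and the method of moments give the normal limit of $W$.

If $m>(\log N)^{1/2}$, fix $v\in(0,1)$ and condition on $P_1(A)>N^v$. This event
has probability tending to $1-\rho(1/v)>0$. By Lemma~\ref{lem:fourier}(b), the
conditional version of the maximum in \eqref{eq:bias} is
\[
O\big(m^{1-uv/10}+m^5b^{-m^{1/5}/2}\big).
\]
So \eqref{eq:bias} holds conditionally, and $W$ is conditionally asymptotically
normal. Since $\rho(1/v)\to0$ as $v\to0$, the same limit holds without
conditioning. The assertion for $T$ follows, because its limit law is
continuous.

\emph{Necessity.} Suppose that $u$ is bounded, and take $\gamma=0$. Put
$y=m^{1/5}$ and $\ell=\lceil m^{2/3}\rceil$. By Dirichlet's theorem there is a
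positive integer $q\le b^{3\ell y}$ such that $q\log p$ is within $b^{-3\ell}$
of an integer for every $p\le y$. Let $a\ge0$ be the least integer with
$qb^{-a}\le|\mathcal I|/3$. Then $a+2\ell=o(m)$, and some
$\tau_0=hqb^{-a}$, with $h$ a bounded integer, lies in the middle third of
$\mathcal I$. For $V$ uniform on $[0,1]$, put
$\tau_\nu=\tau_0+b^{-a-\nu\ell}V$, $\nu=1,2$.

Let $2\le n\le N$ be $y$-smooth, and split $\tilde S_1(\tau_\nu\log n)$ into
three parts. The terms with $t<a$ sum to $B(n)+o(1)$, where $B(n)$ depends on
neither $\nu$ nor $V$. For $a\le t<a+\nu\ell$, the number
$b^t\tau_\nu\log n$ is within $O\{(b^{-\ell}+b^{t-a-\nu\ell})\log N\}$ of an
integer. These terms sum to $\nu\ell+O(\log m)$. The remaining part has second
moment $O(m)$, by orthogonality and because $V\log n$ has a bounded density
modulo one.

For each such $n$, one of $|B(n)+\ell|$ and $|B(n)+2\ell|$ is at least
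$\ell/2$. For the corresponding $\nu$, $|S_1|\ge\ell/3$ with probability
$1-o(1)$, uniformly in $n$. The law of $A$ is Lipschitz in $\tau$ for total
variation, so it differs by $o(1)$ between $\tau_0$ and $\tau_\nu$. By
\eqref{eq:pd}, $A$ is $y$-smooth with probability bounded away from zero.
Averaging over $\nu$ and $V$ gives a $\tau$ for which $\PP(T\ge m^{1/3}/5)$ is
bounded away from zero. This excludes uniform convergence. \qed

\medskip\noindent\emph{Sufficiency without \eqref{eq:qrh}, outside a set of
dimension zero.} Fix $0<\eta<1/5$ and take $\delta'=\eta$, $\delta=\eta/2$. By
\citet{ingham}, $\zeta$ has $O(H^{3\eta})$ zeros with $\Re s\ge1-\eta$ and
$|\Im s|\le H$. For given $k$, the $\tau$ violating \eqref{eq:Z} are thus
covered by $O(|k|^{4\eta})$ intervals of length $1/|k|$.

For fixed $r$, only $O((\log H)^r)$ integers $|k|\le H$ belong to
$\mathcal K_r$ for some $m$. Indeed, after vanishing subsums are deleted, all
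exponents are at most $\log_bH+O(1)$. Hence $\sum|k|^{-\eta}$ converges over
these integers, and the $\tau$ violating \eqref{eq:Z} for infinitely many of
them form a set of dimension at most $5\eta$. Take the union over $r$ and then
the intersection over $\eta$. Outside the resulting set of dimension zero, the
sufficiency proof applies uniformly in $\gamma$, since
Lemma~\ref{lem:moments} needs only the frequencies in $\mathcal K_r$.

\begin{lemma}[A resonating density]\label{lem:res}
Let $J\ge1$ and $1\le y\le z$ be integers, and put $M=e^{2Jy}z^y$. There is a
function $c:\mathbb N\to[0,1]$ with the following properties.
\begin{enumerate}
\item[(a)] $c(n)\ge\frac18\sqrt{y/z}$ whenever $P_1(n)\le z$, $P_2(n)\le y$ and
$\Omega(n)\le J/2$.
\item[(b)] Every interval of length $L\ge8M^2$ carries a probability density
for $\xi$ such that $|\E n^{i\xi}-c(n)|\le16M^2/L$ for all $n\ge1$.
\end{enumerate}
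\end{lemma}

\begin{proof}
Let $f_1$ be the normalized indicator in $\ell^2$ of the integers
$\prod_{p\le y}p^{a_p}$ with $0\le a_p<J$. Let $Q$ be the number of primes in
$(y,z]$. If $Q=0$, let $f_2$ be the indicator of $\{1\}$. Otherwise put
$h=\min(y,\lceil Q/2\rceil)$. For $l=h-1$ and $l=h$, let $f_2$ equal
$\{2\binom Ql\}^{-1/2}$ on products of $l$ distinct primes from $(y,z]$, and
let it vanish elsewhere.

The Dirichlet convolution $f=f_1*f_2$ is nonnegative and has unit $\ell^2$
norm. It is supported in $[1,M]$, since $\sum_{p\le y}\log p\le2y$. Set
$c(n)=\sum_af(a)f(na)$, and define $c_1,c_2$ likewise from $f_1,f_2$.

An integer as in (a) is $n'$ or $n'p$, where $n'=\prod_{p'\le y}(p')^{e_{p'}}$
and $y<p\le z$. Accordingly $c(n)$ is $c_1(n')$ or $c_1(n')c_2(p)$. Here
$c_1(n')=\prod(1-e_{p'}/J)\ge1/2$, and
\[
c_2(p)=\frac{\binom{Q-1}{h-1}}{2\sqrt{\binom Q{h-1}\binom Qh}}
=\frac{\sqrt{h(Q-h+1)}}{2Q}\ge\frac14\sqrt{\frac yz},
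\]
because $Q-h+1\ge Q/2$ and $h/Q\ge y/(2z)$. This proves (a).

For (b), take the density proportional to
$R(\xi)=|\sum_af(a)a^{i\xi}|^2$. If $a'\le M$ and $na\ne a'$, then
$|\log(na/a')|\ge1/(2M)$. Also $(\sum f)^2\le M$. The average of
$R(\xi)n^{i\xi}$ over the interval is therefore within $4M^2/L\le1/2$ of
$c(n)$. Divide by the same average for $n=1$, where $c(1)=1$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:resonant}}

We construct a random scale that has the required property almost surely. Fix
a large $g_0$. Prescribe the integer parts and the first $2^{g_0}$ base-$b$
digits of $\tau$ and $\gamma$, so that the scale lies in a given rectangle.

\emph{Blocks.} For each $g\ge g_0$ and each pair $y\le z$ from
$\{1,2,4,\dots,2^g\}$, reserve $\lfloor2^g/(g^9y)\rfloor$ blocks of consecutive
digit positions, each of length $2\ell$ with $\ell=g^5y$. There are at most
$g^2$ pairs, so the total length is at most $2^{g+1}/g^2$. Place these blocks
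disjointly in $(2^g,2^{g+1}]$. The reserved positions have density zero. A block
$(a,a+2\ell]$ has midpoint $t=a+\ell$. Let $c_t$ be the function given by
Lemma~\ref{lem:res} for its pair $(y,z)$ and $J=g^4$. Since $\log M\le3g^4y$,
we have $M\le b^{\ell/4}$.

\emph{The base.} Draw the remaining digits of $\tau$ in order. Outside the
blocks, each is uniform and independent of the past. On reaching a block, draw
$\tau'\in[[\tau]_a,[\tau]_a+b^{-a})$ so that $\xi=2\pi b^t\tau'$ has the density
of Lemma~\ref{lem:res}(b), with $L=2\pi b^\ell$. Copy the digits of $\tau'$ in
that block. The variable $Y_t=e(b^t[\tau]_{a+2\ell}\log n)$ then satisfies
\begin{equation}\label{eq:Y}
\big|Y_t-e(b^t\tau\log n)\big|+\big|\E(Y_t\mid[\tau]_a)-c_t(n)\big|
\ll b^{-\ell/2}(1+\log n).
\end{equation}

\emph{The unit.} Set the digit of $\gamma$ in position $t+1$ equal to zero for
each midpoint $t$. Take its other unprescribed digits independent, uniform and
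independent of $\tau$. If $t\ge2^{g_0}$ is not a midpoint, averaging over digit
$t+1$ gives $\E e(b^t\gamma)=0$. At a midpoint, the digits in positions
$t+2,\dots,t+\ell$ are uniform, so
\[
\E e(b^t\gamma)=\kappa+O(b^{-\ell}),\qquad
\kappa=\int_0^1e(x/b)\,dx,\qquad 2/\pi\le|\kappa|\le1 .
\]

\emph{Concentration.} Fix a large $m$ and $n\le\exp\{(\log m)^3\}$. Let
$\mathcal M$ be the set of midpoints in $[\sqrt m,m)$. Their blocks have
$\ell\gg(\log m)^5$, so each error above is $O(1/m)$. Consequently
\[
\E\big[\tilde S_1(U(n))\mid\tau\big]=\kappa\sum_{t\in\mathcal M}Y_t+O(\sqrt m).
\]
Changing one of the first $m$ digits of $\gamma$, or all later digits together,
changes $\tilde S_1$ by at most $2\pi$. Apply the bounded differences
inequality in $\gamma$, given $\tau$. Then apply Azuma's inequality to the
bounded martingale differences $Y_t-\E(Y_t\mid[\tau]_a)$; see \citet{mcd} for
both. Together with \eqref{eq:trunc} and \eqref{eq:Y}, they show that
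\begin{equation}\label{eq:drift}
\Re\{\bar\kappa S_1(U(n))\}\ge|\kappa|^2\sum_{t\in\mathcal M}c_t(n)
-3\sqrt m(\log m)^2
\end{equation}
except with probability $O(\exp\{-c'(\log m)^4\})$, for a constant $c'>0$.
These probabilities are summable over $n\le\exp\{(\log m)^3\}$ and $m$. Almost
surely, \eqref{eq:drift} holds for all large $m$ and all such $n$.

\emph{The drift.} Suppose that $P_1(n)P_2(n)\le m/4$. Choose $g$ with
$2^{g+1}<m\le2^{g+2}$, and let $y,z$ be the least powers of two with
$y\ge P_2(n)$ and $z\ge P_1(n)$. Then $y\le\sqrt m$, $z\le2^g$ and
$\Omega(n)\le g^4/2$. There are $\gg m/(g^9y)$ blocks with parameters
$(g,y,z)$, and each has $c_t(n)\ge\frac18\sqrt{y/z}$. All other $c_t(n)$ are
nonnegative. Thus, for an absolute constant $c_0>0$,
\begin{equation}\label{eq:res}
\Re\{\bar\kappa S_1(U(n))\}\ge
\frac{c_0\,m\,\mathbf 1\{P_1(n)P_2(n)\le m/4\}}{(\log m)^9\sqrt{P_1(n)P_2(n)}}
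-3\sqrt m(\log m)^2 .
\end{equation}
Define $\mathcal R$ as the set of scales satisfying \eqref{eq:res} for all large
$m$ and all $n\le\exp\{(\log m)^3\}$. When $P_1P_2\le m/(\log m)^{23}$, the
first term dominates, and
$T\ge2|S_1|^2/m\gg m/\{P_1P_2(\log m)^{18}\}$. This implies the stated bound.

Finally, the law just constructed is carried by $\mathcal R$. It gives mass at
most $b^{-2m+o(m)}$ to each $b$-adic square of side $b^{-m}$. By the mass
distribution principle, $\mathcal R$ has dimension two in the rectangle. \qed

\subsection*{Proof of Theorem \ref{thm:size}}

For the lower bound, fix $(\tau,\gamma)\in\mathcal R$ and put
$m'=\lfloor m/\log m\rfloor$. Replace $\gamma$ by $\gamma+b^{-m'}V$ modulo one,
with $V$ uniform on $[0,1]$. This leaves the law of $A$ unchanged. For each
$n$, the first $m'$ terms of each $\tilde S_j$ change by $O(1)$ in total. The
remaining terms are harmonic sums of length $m-m'$ evaluated at
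$V+b^{m'}U(n)$, which is uniform modulo one. Hence, uniformly in $n$,
\[
W=\mu(n)+G_n+o(1),
\]
where $\mu(n)$ is deterministic, and the law of $G_n$ does not depend on $n$ and
tends to $\mathcal{CN}_{b-1}(0,I_{b-1})$. We may take $2|\mu(n)|^2$ to be $m'/m$
times the statistic at precision $m'$ on the original scale.

Weak convergence to this Gaussian law is uniform over balls, and a noncentral
chi-square variable is stochastically larger than a central one. So every $n$
is rejected with probability at least $\alpha-o(1)$. Fix $0<v<\vartheta$. By
Theorem~\ref{thm:resonant}, $|\mu(n)|\to\infty$ uniformly over $n\le N$ with
$P_1(n)P_2(n)\le N^v$. These integers are rejected with probability $1-o(1)$.
By \eqref{eq:pd}, the size averaged over $V$ is at least
$\alpha+(1-\alpha)F(v)-o(1)$. Let $v\uparrow\vartheta$.

The upper bound is trivial unless $16\vartheta<1$. In that case fix
$16\vartheta<v<1$ and $\delta<1/8$ with $v\delta>2\vartheta$. Conditionally on
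$P_1(A)>N^v$, Lemma~\ref{lem:fourier}(b) gives
$m\epsilon_2\ll m^2N^{-v\delta}+o(1)\to0$. By Lemma~\ref{lem:moments}, the
conditional mean of $T$ tends to $2(b-1)$. Markov's inequality and
\eqref{eq:pd} give $\limsup\alpha^*\le2(b-1)/q_\alpha+\rho(1/v)$. Let
$v\downarrow16\vartheta$. \qed

\subsection*{Proof of Theorem \ref{thm:pool}}

(a) For bounded $K$, use the normal limit of $W$ from the proof of
Theorem~\ref{thm:threshold}. Let $K\to\infty$. We may discard an event of
probability $o(1/K)$ for each amount. By Lyapunov's theorem and
Lemma~\ref{lem:moments}, it then suffices to show that $m^2\epsilon_4\to0$ and
$\sqrt K\,\E W\to0$.

If $K\le\sqrt m$, discard $\{P_1(A)\le m^{40}\}$. By \eqref{eq:smooth}, this
event has probability $u^{-(1/40+o(1))u}=o(1/K)$.
Lemma~\ref{lem:fourier}(b) with $\delta=1/10$ gives $\epsilon_4\ll m^{-3}$, and
Lemma~\ref{lem:moments} gives $\sqrt K|\E W|\ll m^{1/4-3/10}\to0$.

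If $K>\sqrt m$, then $m<u^{u/100}$, and nothing is discarded. Put
$\epsilon=m^2u^{-u/21}$. By Lemma~\ref{lem:fourier}(c),
$m^2\epsilon_4\ll u^{(1/25-1/21)u}\to0$. The Erd\H os--Tur\'an inequality with
$b^m$ frequencies shows that the law of $\{b^tU\}$, $t<m$, has discrepancy
$O(b^{-m}+m\epsilon)=O(m\epsilon)$. Each term $e(jb^t[U]_m)$ is a function of
$\{b^tU\}$ with integral zero and variation $O(1)$. By Koksma's inequality,
$|\E W|\ll m^{3/2}\epsilon$. Therefore
\[
\sqrt K|\E W|\ll u^{(1/400+7/200-1/21)u}\to0 .
\]

(b) Suppose first that $K\le m^3$. Then $100u\log u\le3\log m$, so
$\log N\le(\log m)^2$. Fix a scale in $\mathcal R$. By \eqref{eq:smooth}, an
amount is $m^{1/10}$-smooth with probability
$\psi\ge u^{-11u}\ge K^{-0.11}\ge m^{-0.33}$. Since $K\psi\to\infty$, at least
$K\psi/2$ of the amounts are smooth, with probability tending to one. On that
event, summing \eqref{eq:res} over the whole sample gives
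\[
\Big|\sum_\nu S_1(U(A_\nu))\Big|\ge K\big\{m^{0.57-o(1)}-3\sqrt m(\log m)^2\big\}
\ge Km^{0.55}.
\]
So $T^{(K)}\to\infty$ in probability.

Now let $K>m^3$. Fix $\tau_0$ in the interior of $\mathcal I$. Use
Lemma~\ref{lem:res} with $y=z=\lceil\sqrt m\rceil$ and $J=\lceil3\log N\rceil$,
so that $\log M\ll m^{3/4}$ and $\Omega(n)\le J/2$ for $n\le N$. Draw
$\tau\in[\tau_0,\tau_0+b^{-m/2}]$ so that $\xi=2\pi b^{m-1}\tau$ has the
resonating density. Over this interval the law of $A$ changes by $O(b^{-m/2})$
in total variation. Let $\psi$ be the probability, at $\tau_0$, that $A$ is
$y$-smooth. By \eqref{eq:smooth}, $\psi\ge u^{-3u}\ge\max(N^{-3},K^{-0.03})$.
The average over $\tau$ of $\Re\,\E A^{i\xi}$ is at least
$\psi/8-O(b^{-m/3})$. Hence some $\tau$ satisfies
\[
|\E e(b^{m-1}\tau\log A)|\ge\psi/9 .
\]
The function $x\mapsto e(b^t[x]_m)$ has frequencies in $b^t+b^m\mathbb Z$. Thus
only the term $t=m-1$ contributes to the Fourier coefficient of $S_1$ at
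$b^{m-1}$, and that coefficient equals $\bar\kappa$. The corresponding
coefficient of $\gamma\mapsto\E S_1(\tau\log A+\gamma)$ has modulus at least
$|\kappa|\psi/9$. So $|\E S_1(U)|\gg\psi$ for some $\gamma$.

On this scale, $\sum_\nu S_1(U(A_\nu))$ has mean of modulus $\gg K^{0.97}$ and
standard deviation at most $m\sqrt K\le K^{5/6}$. Since
$\sqrt{Km}\le K^{2/3}$, Chebyshev's inequality gives $T^{(K)}\to\infty$ in
probability. \qed

\subsection*{Proof of Proposition \ref{prop:pearson}}

As in the proof of Theorem~\ref{thm:threshold}, it suffices to work under a law
satisfying \eqref{eq:bias}. Fix $r\ge1$ and put $H=m^r$. The indicator $f$ of a
digit interval lies between Selberg polynomials $f^-\le f\le f^+$ of degree $H$,
which are uniformly bounded and satisfy $\int(f^+-f^-)=2/(H+1)$
\citep[Chapter~1]{montgomery}. For $m^{1/5}\le t<m$, \eqref{eq:bias} gives
$\E(f^+-f^-)(b^tU)\ll1/H$.

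In a product of at most $r$ digit indicators at such positions, each $f$ may
therefore be replaced by $f^+$ at a cost $O(1/H)$ in expectation. The same holds
under Lebesgue measure. The resulting trigonometric polynomial has $O(H^r)$
terms with bounded coefficients, and its nonzero frequencies are covered by
\eqref{eq:bias}. So the expectations of the product under the two laws differ by
$O(m^{-r})$. Mixed moments of order $r$ of the standardized counts over these
positions then differ by $O(m^{-r/2})$. The first $O(m^{1/5})$ digits are
negligible, and the method of moments applies. \qed

\end{document}
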